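# Sensitivity analysis of the economic lot-sizing problem in O(n log n) time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uncapacitated single item lot-sizing over $n$ periods, with nonnegative setup costs and linear production and holding costs. For each parameter we ask how far it can move on its own before a given optimal plan ceases to be optimal. Van Hoesel and Wagelmans needed $O(n^2)$ time for the decreases of the holding costs and of the demands. We compute the former in $O(n\log n)$ time. We compute the latter in $O(n)$ time, given the dynamic programming data, which include a forward envelope and take $O(n\log n)$ time to obtain. In the algebraic computation tree model we prove $\Omega(n\log n)$ lower bounds for five of the eight families of ranges, even when these data are supplied. This determines the complexity of all eight families. The overall $O(n\log n)$ bound extends to linear backlogging costs, provided that the holding and backlogging cost of each period have a nonnegative sum.

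*Keywords.* Economic lot-sizing, sensitivity analysis, backlogging, lower bounds.

## 1. Introduction

The economic lot-sizing problem (ELS) goes back to Wagner and Whitin [13], whose dynamic program takes $O(n^2)$ time for $n$ periods. Zangwill [15] treated the variant with backlogging (ELSB). In the early 1990s Aggarwal and Park [2], Federgruen and Tzur [4] and Wagelmans, Van Hoesel and Kolen [12] lowered the running time for ELS to $O(n\log n)$. The same bound holds for ELSB [2, 11].

Since plans are made from estimates, one also wants to know how large an error in a single parameter an optimal plan can tolerate. Van Hoesel and Wagelmans [10] studied this question for ELS. There are eight families of ranges: the increases and the decreases of the setup costs, marginal production costs, holding costs and demands. They computed six families in $O(n\log n)$ time or less. The decreases of the holding costs and of the demands took $O(n^2)$ time, far more than solving the problem itself. They drew attention to this asymmetry and suggested the model with backlogging for further study.

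Stability regions for models with constant parameters were obtained by Richter [9] and, with backlogging, by Ganas and Papachristos [5]. Yi, Kumar and Özdamar [14] considered setup costs and demands in ELSB. According to their abstract, the result for setup costs is the same as without backlogging, so we claim no novelty for that part of our analysis. We know of no earlier subquadratic algorithm for the two remaining families, and of no superlinear lower bound for any family.

We count arithmetic operations and comparisons on real numbers. For the models and the dynamic programming data defined in Section 2, we prove the following.

- For ELS, all decreases of the holding costs can be found in $O(n\log n)$ time. Given the dynamic programming data, all decreases of the demands can be found in $O(n)$ time. Together with [10], the entire analysis takes $O(n\log n)$ time.
- For ELS, each family that now takes $O(n\log n)$ time requires $\Omega(n\log n)$ time in the algebraic computation tree model, even if these data are given. In particular, the asymmetry between increases and decreases of the holding costs cannot be removed.
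- For ELSB, all ranges, including those of the backlogging costs, can be found in $O(n\log n)$ time.

The quadratic algorithms of [10] examine the pairs of periods $t\le i<j$ for each $i$. We show that, once certain periods are discarded, one of these two inequalities can be dropped. What remains is a geometric problem with insertions only.

Section 2 describes the models and their dynamic programming network. Section 3 provides the structural and geometric lemmas. The ranges are computed in Section 4, and the lower bounds are proved in Section 5. Section 6 collects the results.

## 2. The economic lot-sizing problem

### 2.1. Definition and formulation

Period $i$ has demand $d_i\ge0$, setup cost $f_i\ge 0$, marginal production cost $p_i$ and unit holding cost $h_i$. The last two may have any sign. We write $x_j=\sum_{k<j}d_k$ and assume that $D=x_{n+1}>0$.

In ELS all demand must be met on time. In ELSB each unit outstanding at the end of period $i$ costs $g_i$, where $g_i+h_i\ge0$. There is no stock or backlog at either end of the horizon. We regard ELS as the case $g_i=\infty$, with the convention $0\cdot\infty=0$.

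Let $c_t=p_t+\sum_{k\ge t}h_k$. Adding $\sum_{l\ge k}h_l$ to the cost of each unit delivered to period $k$ shifts the cost of all solutions equally. A unit produced in $t$ for period $k$ then costs

$$u(t,k)=c_t+\sum_{l=k}^{t-1}(g_l+h_l).$$

Thus $u(t,k)\ge c_t$, with equality if $k\ge t$.

A *plan* divides the horizon into blocks of consecutive periods. Each block is served from one *production period* inside it, whose setup cost is paid. Only plans of finite cost are considered. It is classical that some plan is optimal among all ways of serving the demands from periods that are set up [13, 15].

Fix an optimal plan $P^*$, with cost $Z$. The *maximal allowable increase* of a parameter is the supremum of the amounts $\delta\ge0$ by which it can be raised while $P^*$ stays optimal. The *maximal allowable decrease* is defined likewise, subject to $f_i\ge0$, $d_i\ge0$ and $g_i+h_i\ge0$. When a demand changes, $P^*$ keeps its blocks and production periods. The cost of every plan is affine in $\delta$, so the allowable values form an interval.

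An instance of ELSB has a *reversed instance*, obtained by reversing time and exchanging holding and backlogging costs. Plans correspond to plans, and cost differences are preserved. For $i<n$, the parameter $g_i$ becomes the holding cost of period $n-i$. The values $g_n$ and $h_n$ do not affect cost differences.

### 2.2. The dynamic programming network

The network has nodes $1,\dots,n+1$ and *production nodes* $1',\dots,n'$. For $j\le t$, the *backlog arc* $(j,t')$ serves periods $j,\dots,t-1$ from $t$. For $t<j$, the *holding arc* $(t',j)$ serves periods $t,\dots,j-1$ from $t$. Their lengths are

$$\ell(j,t')=\sum_{k=j}^{t-1}d_k\,u(t,k),\qquad \ell(t',j)=f_t+c_t(x_j-x_t).$$

Plans are the paths of finite length from $1$ to $n+1$. In ELS, a backlog arc of finite length carries no demand. In ELSB, put $\beta_k=\sum_{l\ge k}(g_l+h_l)$ and $Y_j=\sum_{k<j}d_k\beta_k$. Then

$$\ell(j,t')=(c_t-\beta_t)(x_t-x_j)+Y_t-Y_j. \tag{1}$$

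Let $F(v)$ be the distance from $1$ to $v$, and $G(v)$ the distance from $v$ to $n+1$. We fix a shortest path tree for each of $F$ and $G$. The *excess* of a plan is its cost minus $Z$. The least excess of a plan through $v$ is $s(v)=F(v)+G(v)-Z$. For all $t$ and $j$, define

$$L_t(x)=F(t')+f_t+c_t(x-x_t),\qquad r(t,j)=L_t(x_j)+G(j)-Z.$$

If $t<j$, then $r(t,j)$ is the least excess of a plan containing the arc $(t',j)$. With $\alpha_t=L_t(0)$ and $\gamma_j=G(j)-Z$ we have

$$r(t,j)=\alpha_t+c_tx_j+\gamma_j. \tag{2}$$

Call period $t$ *regular* if $c_t\le c_\tau$ for every production node $\tau'$ on the tree path from $1$ to $t'$. The *forward envelope* is the concave function

$$E(x)=\min\{L_t(x): t\text{ regular}\},\qquad 0\le x\le D.$$

The *dynamic programming data* (DP data) consist of $P^*$, the distances $F$ and $G$, the two trees and, for ELS, the ordered list of pieces of $E$. Apart from $E$, this corresponds to the information assumed in [10]. The convex hull used there can be recovered in linear time, because the $x_j$ are sorted.

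The DP data take $O(n\log n)$ time to compute. Each distance is found by evaluating a lower envelope of lines that is maintained under insertions [11, 12]. One pass through the tree identifies the regular periods, and sorting their lines gives $E$.

## 3. Preliminary results for the sensitivity analysis

The first two lemmas hold for both models. The first shows that regular periods suffice. It is related to the monotonicity of marginal costs along shortest paths [10, Lemma 3.4].

**Lemma 3.1.** *For every $t$ there is a regular $\tau\le t$ such that $L_\tau(x)\le L_t(x)$ for all $x\ge x_t$.*

**Proof.** Among the production nodes on the tree path to $t'$, including $t'$, choose $\tau'$ with the least marginal cost. Then $\tau$ is regular. Suppose $\tau\ne t$. The part of the path from $\tau'$ to $t'$ pays $f_\tau$ and serves periods $\tau,\dots,t-1$ at unit costs of at least $c_\tau$. Hence $L_\tau(x_t)\le F(t')\le L_t(x_t)$. Since $c_\tau\le c_t$, the claim follows. □

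The next lemma is the key step. It makes no assumption on the position of $t$ relative to $i$ or $j$.

**Lemma 3.2.** *Let $t$ be regular.*

(a) *$r(t,j)\ge0$ for every $j$.*

(b) *Let $i<j$ and $0\le\delta<d_i$. If $d_i$ is lowered by $\delta$, the optimal cost is at most $L_t(x_j-\delta)+G(j)$.*

**Proof.** Serve the periods before $t$ as on the tree path to $t'$, and all other periods from $t$. Let $w_k$ be the resulting unit cost for period $k$. Let $\sigma$ be the sum of the setup costs involved, including $f_t$. Regularity gives $w_k\ge c_t$ for all $k$, with equality for $k\ge t$. Moreover,

$$L_t(x)=\sigma+\sum_{k=1}^n d_k(w_k-c_t)+c_tx .$$

Let $\bar d$ be the demand vector in (b). Use the assignment just described for the periods before $j$, and a shortest path from node $j$ for the others. Setup costs are nonnegative, so counting an unused or repeated setup only overestimates the cost. This solution therefore costs at most

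$$\sigma+\sum_{k<j}\bar d_k(w_k-c_t)+c_t(x_j-\delta)+G(j)\le L_t(x_j-\delta)+G(j).$$

This proves (b). The same argument with $\bar d=d$ and $\delta=0$ gives $Z\le L_t(x_j)+G(j)$, which is (a). □

We also need two geometric tools. The first is a simultaneous binary search of the kind used by Overmars and van Leeuwen [7] and Kirkpatrick and Snoeyink [6].

**Lemma 3.3.** *Let $A$ and $B$ be continuous nondecreasing piecewise linear functions on $\mathbb R$ with $O(n)$ pieces. Suppose that the $k$-th breakpoint and piece of each can be accessed in constant time. For any $z$, the value $\delta^*=\sup\{\delta:A(\delta)+B(\delta)\le z\}$ can be found in $O(\log n)$ time.*

**Proof.** Call a breakpoint decided once we know whether it is at most $\delta^*$. While both functions have undecided breakpoints, take the median undecided breakpoint $\eta$ of $A$ and the median undecided breakpoint $\zeta$ of $B$. By symmetry assume $\eta\le\zeta$.

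If $A(\eta)+B(\zeta)\le z$, then $A(\eta)+B(\eta)\le z$, so $\eta\le\delta^*$. Otherwise $A(\zeta)+B(\zeta)>z$, so $\zeta>\delta^*$. In either case at least half of the undecided breakpoints of one function become decided.

After $O(\log n)$ steps one function is known to be linear on an interval containing $\delta^*$. Binary search over the breakpoints of the other function in this interval then takes constant time per step. A single linear inequality remains to be solved. □

The second tool maintains a lower envelope of functions that behave like lines. Its list structure follows incremental convex hull algorithms [8]; see [1] for envelopes of general pseudo-lines. The point here is that each function may have $\Theta(n)$ pieces, while an operation still takes only logarithmic amortized time.

**Lemma 3.4.** *Let a fixed nonempty set of $O(n)$ pairs $(x_j,\gamma_j)$ be given, and let pairs $(c_t,\alpha_t)$ be inserted one at a time. Suppose that $r(t,j)=\alpha_t+c_tx_j+\gamma_j\ge0$ for all $t$ and $j$. A query with a real number $y$ asks for*

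$$R(y)=\min\Big\{\frac{r(t,j)}{x_j-y}:\ t\text{ inserted},\ x_j>y\Big\},$$

*where $\min\emptyset=\infty$. Any sequence of $O(n)$ insertions and queries can be processed in $O(n\log n)$ time.*

**Proof.** Define

$$\varphi_t(\delta)=\min_j\{r(t,j)-\delta x_j\},\qquad \Phi(\delta)=\min_{t\text{ inserted}}\varphi_t(\delta).$$

For $\delta\ge0$, every pair with $x_j\le y$ satisfies $r(t,j)+\delta(y-x_j)\ge0$. Hence

$$R(y)=\sup\{\delta\ge0:\Phi(\delta)+\delta y\ge0\}. \tag{3}$$

The functions $\varphi_t$ do not change if we keep only the vertices of the lower convex hull of the points $(x_j,\gamma_j)$. We store these vertices in an array. The breakpoints of $\varphi_t$ are the slopes of the hull edges plus $c_t$, so its pieces can be accessed in constant time. The same holds when $j$ is restricted to a contiguous part of the array.

*Crossings.* Let $c_t>c_\tau$. We compute a *crossing* $\theta\in[-\infty,\infty]$ such that $\varphi_t\le\varphi_\tau$ for $\delta\le\theta$ and $\varphi_\tau\le\varphi_t$ for $\delta\ge\theta$.

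Put $\xi=(\alpha_\tau-\alpha_t)/(c_t-c_\tau)$. Then $r(t,j)\le r(\tau,j)$ exactly when $x_j\le\xi$. If this holds for all hull vertices, take $\theta=\infty$. If it holds for none, take $\theta=-\infty$. Otherwise let

$$A(\delta)=\min_{x_j\le\xi}\{r(t,j)+\delta(\xi-x_j)\},\qquad B(\delta)=\min_{x_j>\xi}\{r(\tau,j)+\delta(\xi-x_j)\}.$$

The function $A$ is nondecreasing, and $B$ is strictly decreasing from $+\infty$ to $-\infty$. So $A-B$ has a unique zero $\theta$, which Lemma 3.3 finds in $O(\log n)$ time. By the choice of $\xi$,

$$\min\{A(\delta),B(\delta)\}=\min\{\varphi_t(\delta),\varphi_\tau(\delta)\}+\delta\xi.$$

For $\delta\le\theta$ it follows that $\varphi_t(\delta)+\delta\xi\le A(\delta)\le\varphi_\tau(\delta)+\delta\xi$. The case $\delta\ge\theta$ is symmetric.

*Insertions.* In a balanced tree we keep a list of functions with minimum $\Phi$, ordered by strictly decreasing $c_t$. For consecutive members we store their crossing and, if it is finite, their common value there. We maintain the invariant that the crossings increase strictly along the list.

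A new function is put in its place, and its crossings with its neighbours are computed. Of two functions with the same $c_t$, only one with the least $\alpha_t$ is kept. If the left crossing of a member is at least its right crossing, then at every $\delta$ one of its neighbours is no larger. We delete such a member, compute the crossing of its former neighbours, and repeat.

A violation of the invariant can arise only next to a new crossing. Each function is deleted at most once, so the total time is $O(n\log n)$. When the invariant holds, comparing consecutive members shows that $\Phi=\varphi_t$ between the two crossings of $t$. The outer crossings of the end members are taken to be $-\infty$ and $\infty$.

*Queries.* The function $\Phi(\delta)+\delta y$ is concave and is nonnegative at $0$. By (3), a finite crossing $\theta$ satisfies $\theta\le R(y)$ if and only if $\theta\le0$ or $\Phi(\theta)+\theta y\ge0$. This test takes constant time. One descent in the tree therefore finds the first member $t$ whose right crossing exceeds $R(y)$ or equals $\infty$.

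We have $\varphi_t\ge\Phi$ everywhere. If $R(y)$ is finite, equality holds at $R(y)$ and just to its right. By concavity, (3) remains true with $\varphi_t$ in place of $\Phi$. Binary search over the breakpoints of $\varphi_t$ now gives $R(y)$. □

## 4. Sensitivity analysis

For ELS and the plan returned by the algorithm of [12], the following bounds are proved in [10, Theorems 4.1, 4.2, 4.5, 4.7 and 4.10]. The decreases of all $f_i$ and the increases of all $h_i$ take $O(n)$ time. The increases of all $f_i$ and $d_i$, and both changes of all $p_i$, take $O(n\log n)$ time.

Cases 4 and 6 below treat the two missing families, for both models and any optimal plan $P^*$. The other cases extend the arguments of [10] to ELSB.

### 4.1. Setup and marginal production costs

This subsection concerns ELSB. Let $M_i^-$ be the least excess of a plan that serves $i$ from an earlier period. Let $M_i^+$ be the least excess of a plan that serves $i$ from a later period. Then $M_i=\min\{M_i^-,M_i^+\}$ is the least excess of a plan in which $i$ is not a production period.

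**Lemma 4.1.** *All values $M_i^-$ and $M_i^+$ can be computed in $O(n\log n)$ time.*

**Proof.** By reversal it suffices to consider $M_i^-=\min\{r(t,j):t<i<j\}$. Split the indices $1,\dots,n+1$ recursively into halves. Each pair $t<j$ is separated by exactly one split, and all indices between them belong to the range that is split.

At a split, compute for each $t$ on the left the minimum of $r(t,j)$ over all $j$ on the right. Also compute for each $j$ on the right the minimum over all $t$ on the left. By (2), each task evaluates a lower envelope of lines at a list of points. This takes linear time, because the $x_j$ are sorted and the sorted lists of the $c_t$ can be obtained by merging.

For $i$ on the left, this split contributes the minimum of the first values over $t<i$. For $i$ on the right, it contributes the minimum of the second values over $j>i$. Each of the $O(\log n)$ levels takes $O(n)$ time. □

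*Case 1: $f_t$ changes.*

If $t$ is a production period of $P^*$, the maximal allowable increase is $M_t$ and the maximal allowable decrease is $f_t$. Otherwise these values are $\infty$ and $\min\{f_t,s(t')\}$.

*Case 2: $p_t$ changes to $p_t+\delta$, with $\delta$ of either sign.*

Plans that avoid $t'$ keep their cost. The best plan through $t'$ costs $A_t(\delta)+B_t(\delta)$, where

$$A_t(\delta)=\min_{j\le t}\{F(j)+\ell(j,t')+\delta(x_t-x_j)\},$$

$$B_t(\delta)=\min_{j>t}\{\ell(t',j)+G(j)+\delta(x_j-x_t)\}.$$

Both functions are concave and nondecreasing. By (1), the pieces of $A_t$ can be read from the lower hull of the points $(x_j,F(j)-Y_j)$, $j\le t$. Those of $B_t$ can be read from the lower hull of the points $(x_j,G(j))$, $j>t$.

Both hulls can be kept in arrays while $t$ increases, in $O(n)$ total time. For the first we use the usual stack algorithm. For the second we run that algorithm from right to left, record its operations, and undo them one period at a time.

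Suppose that $P^*$ avoids $t'$. Then increases are unrestricted. The maximal allowable decrease is $\sup\{\delta:-A_t(-\delta)-B_t(-\delta)\le-Z\}$, which Lemma 3.3 finds.

Suppose instead that $P^*$ passes through $t'$ and produces $q$ units there. It stays optimal exactly when $\delta q\le M_t$ and its two arcs at $t'$ attain the minima in $A_t(\delta)$ and $B_t(\delta)$. Each of these arcs attains its minimum on the piece having the slope of that arc, or only at $\delta=0$ if there is no such piece. Binary search finds these two intervals.

We have obtained the following result.

**Theorem 4.2.** *For ELSB, the maximal allowable increases and decreases of all $f_t$ and $p_t$ can be computed in $O(n\log n)$ time.*

### 4.2. Holding and backlogging costs

If a plan has a holding arc $(t',j)$ with $t\le i<j$, its stock at the end of period $i$ is $x_j-x_{i+1}$. Otherwise this stock is zero. Put $y_i=x_b$ if $P^*$ has a holding arc $(a',b)$ with $a\le i<b$, and $y_i=x_{i+1}$ otherwise. The stock of $P^*$ is then $y_i-x_{i+1}$. A change of $h_i$ alters the cost of each plan in proportion to its stock.

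*Case 3: $h_i$ increases (ELSB).*

If $y_i=x_{i+1}$, the increase is unrestricted. Otherwise $y_i=x_b$, and the maximal allowable increase is

$$\min\Big\{\frac{M_i^+}{x_b-x_{i+1}},\ \min_{j>i,\ x_j<x_b}\frac{s(j)}{x_b-x_j}\Big\}.$$

Indeed, a plan serving $i$ from a later period has no stock, and a plan through a node $j>i$ has stock at most $x_j-x_{i+1}$. So every term is an upper bound on the increase.

Conversely, take a plan with less stock than $P^*$. Either it serves $i$ from a later period and has excess at least $M_i^+$, or it has an arc $(t',j)$ with $t\le i<j$ and $x_j<x_b$, and has excess at least $s(j)$. In both cases it does not become cheaper than $P^*$ before $\delta$ exceeds the corresponding term.

The inner minima are suffix minima within the blocks of $P^*$, so together they take $O(n)$ time.

*Case 4: $h_i$ decreases (ELS and ELSB).*

**Lemma 4.3.** *The maximal allowable decrease of $h_i$ is the smaller of $g_i+h_i$ and*

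$$\min\Big\{\frac{r(t,j)}{x_j-y_i}:\ t\le i,\ t\text{ regular},\ x_j>y_i\Big\}. \tag{4}$$

**Proof.** Only plans with more stock than $P^*$ can become cheaper than $P^*$. These are the plans containing an arc $(t',j)$ with $t\le i$ and $x_j>y_i$. Note that the last inequality already implies $j>i$. After a decrease by $\delta$, the cheapest plan containing this arc costs $r(t,j)-\delta(x_j-y_i)$ more than $P^*$.

This gives (4) without the restriction to regular periods. By Lemma 3.1, every $t$ can be replaced by a regular $\tau\le t$ with $r(\tau,j)\le r(t,j)$. □

We apply Lemma 3.4 with the fixed set $(x_j,\gamma_j)$, $1\le j\le n+1$. For $i=1,\dots,n$ we insert $(c_i,\alpha_i)$ if $i$ is regular, and then query with $y_i$. The hypothesis of the lemma holds by Lemma 3.2(a), and the answer is (4).

The backlogging costs are handled by applying Cases 3 and 4 to the reversed instance. This proves the next theorem.

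**Theorem 4.4.** *For ELS, the maximal allowable decreases of all $h_i$ can be computed in $O(n\log n)$ time. For ELSB, the same bound holds for the increases and decreases of all $h_i$ and $g_i$.*

### 4.3. Demands

Let $\kappa_i=u(t,i)$, where $t$ is the period that serves $i$ in $P^*$.

*Case 5: $d_i$ increases (ELSB).*

After an increase by $\delta$, the optimal cost is $Z+\min_t\{s(t')+\delta u(t,i)\}$. A plan serving $i$ from $t$ costs at least the corresponding term. Conversely, that term is achieved by taking the best plan through $t'$ and producing the extra units in $t$. The maximal allowable increase is therefore

$$\min\Big\{\frac{s(t')}{\kappa_i-u(t,i)}:\ u(t,i)<\kappa_i\Big\}. \tag{5}$$

This argument also applies to ELS when $d_i>0$.

For $t\le i$ we have $u(t,i)=c_t$. We maintain the lower envelope of the lines $\delta\mapsto s(t')+\delta c_t$, $t\le i$, under insertions. Binary search finds the largest $\delta\ge 0$ at which this envelope is at least $\delta\kappa_i$. The periods $t\ge i$ are treated in the reversed instance. The total time is $O(n\log n)$.

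*Case 6: $d_i$ decreases (ELS and ELSB).*

The answer is zero if $d_i=0$. Otherwise it suffices to consider $0\le\delta<d_i$. The new cost of $P^*$ is $Z-\delta\kappa_i$.

**Lemma 4.5.** *Consider the condition*

$$r(t,j)\ge\delta(c_t-\kappa_i)\quad\text{for all regular }t\text{ and all }j>i. \tag{6}$$

*For ELS, $P^*$ stays optimal if and only if (6) holds. For ELSB, it stays optimal if and only if (6) holds both in the given instance and, for the corresponding period, in the reversed instance.*

**Proof.** The inequality in (6) is equivalent to

$$L_t(x_j-\delta)+G(j)\ge Z-\delta\kappa_i.$$

It is therefore necessary, by Lemma 3.2(b).

Now assume (6), and take a plan that serves $i$ from a period $t\le i$. It has an arc $(t',j)$ with $j>i$, so its new cost is at least $L_t(x_j-\delta)+G(j)$. Since $x_j-\delta\ge x_i\ge x_t$, Lemma 3.1 gives a regular $\tau$ with $L_\tau(x_j-\delta)\le L_t(x_j-\delta)$. By (6), this plan is not cheaper than $P^*$.

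In ELS every plan is of this kind, because $d_i>0$. In ELSB every other plan is of this kind in the reversed instance. □

Condition (6) does not require $t\le i$. We can thus use Lemma 3.4 with the two roles in (2) exchanged. The fixed set consists of the pairs $(c_t,\alpha_t)$ with $t$ regular. For $i=n,\dots,1$ we insert $(x_{i+1},\gamma_{i+1})$ and, if $d_i>0$, query with $\kappa_i$. By Lemma 3.2(a), the answer is the supremum of the $\delta\ge0$ that satisfy (6). We take the minimum of this answer, $d_i$, and the corresponding answer in the reversed instance.

**Theorem 4.6.** *For ELSB, the maximal allowable increases and decreases of all $d_i$ can be computed in $O(n\log n)$ time.*

For ELS the data structure can be replaced by a single scan. Fix a holding arc $(a',b)$ of $P^*$ and let $a\le i<b$, so that $\kappa_i=c_a$. Periods that are not covered by such an arc have zero demand. For $a<j\le b$ put

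$$e(x)=E(x)-c_ax,\qquad \lambda_j=Z-G(j)-c_ax_j,$$

$$\xi_j=\min\{x\in[x_a,x_b]:e(x)\ge\lambda_j\}.$$

Lemma 3.2(a) gives $e(x_j)\ge\lambda_j$. Hence $\xi_j$ exists and $\xi_j\le x_j$.

**Lemma 4.7.** *The function $e$ is nondecreasing on $[x_a,x_b]$. The maximal allowable decrease of $d_i$ is*

$$\min\Big\{d_i,\ \min_{i<j\le b}(x_j-\xi_j)\Big\}. \tag{7}$$

**Proof.** By Lemma 3.1, $E\le L_a$ on $[x_a,x_b]$. Since $r(a,b)=0$, the constant $L_a(x)-c_ax$ equals $\lambda_b$. So $e(x)\le\lambda_b\le e(x_b)$ on this interval. A concave function that attains its maximum at the right endpoint is nondecreasing.

Formula (7) is clear if $d_i=0$, so let $0\le\delta<d_i$. We first show that the nodes $j>b$ are redundant in (6). If $c_t\le c_a$, the inequality in (6) follows from Lemma 3.2(a). If $c_t>c_a$ and $j>b$, then (2) gives

$$r(t,j)-r(t,b)=r(a,j)-r(a,b)+(c_t-c_a)(x_j-x_b)\ge0.$$

For a fixed $j$ with $i<j\le b$, the inequalities in (6) together say that $e(x_j-\delta)\ge\lambda_j$. As $x_j-\delta\in[x_a,x_b]$ and $e$ is nondecreasing there, this means $\delta\le x_j-\xi_j$. □

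To evaluate (7), first compute all values $E(x_i)$ by merging the $x_i$ with the breakpoints of $E$. Then treat the holding arcs of $P^*$ from last to first. For the arc $(a',b)$, start with an empty double-ended queue and with $\mu=\infty$. For $i=b-1,\dots,a$ perform the following steps.

1. While the node $j$ at the front has $\lambda_j\le\lambda_{i+1}$, delete it. Then put $i+1$ at the front.
2. While the node $j$ at the back has $\lambda_j>e(x_i)$, remove it, compute $\xi_j$, and set $\mu:=\min\{\mu,x_j-\xi_j\}$.
3. Report $\min\{d_i,\mu\}$.

A node $j$ deleted in step 1 has $x_j\ge x_{i+1}$ and $\xi_j\le\xi_{i+1}$. Node $i+1$ is thus at least as restrictive as $j$, for period $i$ and for all periods treated afterwards in this block.

The values $\lambda_j$ increase from front to back. Every node still in the queue after step 2 therefore has $\xi_j\le x_i$, and hence $x_j-\xi_j\ge d_i$. It follows that step 3 reports (7).

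For the running time, note that all nodes present at the start of step 2 satisfy $\xi_j\le x_{i+1}$. The values $\xi_j$ computed in this step thus lie in $(x_i,x_{i+1}]$, and they occur in nonincreasing order. One pointer moving leftwards through the pieces of $E$ locates all these values, over all blocks. Each node enters and leaves a queue at most once. We conclude the following.

**Theorem 4.8.** *For ELS, given the DP data, the maximal allowable decreases of all $d_i$ can be computed in $O(n)$ time.*

## 5. Lower bounds

This section concerns ELS. We use Ben-Or's theorem [3]: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $N$ connected components has depth $\Omega(\log N-m)$.

The vectors in $[1,m]^m$ with no integer coordinate form $(m-1)^m$ components. Deciding whether a vector in $[1,m]^m$ has an integer coordinate therefore requires $\Omega(m\log m)$ operations. We reduce this problem to five families of ranges, using the familiar device of tangents to a parabola.

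Let $m\ge2$, and write the vector as $(z_2,\dots,z_{m+1})$. We construct three instances with zero holding costs, so that $p_t=c_t$. They share the following layout.

- Period $1$ has demand $1$ and no setup cost.
- Periods $t=2,\dots,m+1$ are *probes*. They have zero demand, and their costs depend on $z_t$.
- The last $m$ periods form the *tail*. Its $k$-th period has demand $1$, no setup cost and marginal cost $1-2k$.

Let $v_k$ be the node following the first $k$ tail periods, $0\le k\le m$. Within the tail it is optimal to produce in every period, so $G(v_k)=k^2-m^2$. Adding a common constant to all marginal costs would make them positive without changing any range.

*Instance I.* Let $c_t=4m(m+2-t)$ for $1\le t\le m+1$, and let $f_t=z_t^2$ for the probes. The marginal costs decrease over the whole horizon. The optimal plan produces in period $1$ and in all tail periods. For $t\le m+1$ we have

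$$r(t,v_k)=f_t+c_tk+k^2. \tag{8}$$

The maximal allowable decrease of $p_t$ for a probe $t$ is therefore

$$\rho_t=\min_{1\le k\le m}\frac{r(t,v_k)}{k}=c_t+2z_t+\min_{1\le k\le m}\frac{(z_t-k)^2}{k}.$$

We have $\rho_t<c_t+4m=c_{t-1}$, whereas all ratios $r(\tau,v_k)/k$ with $\tau<t$ exceed $c_{t-1}$. By Lemma 4.3, $\rho_t$ is also the maximal allowable decrease of $h_t$. It equals $c_t+2z_t$ exactly when $z_t$ is an integer.

*Instance II.* Let $c_1=0$, and give the probes

$$c_t=1-3m-z_t,\qquad f_t=\frac1{3m-z_t}+m(2m+z_t-1).$$

For a probe, the right-hand side of (8) decreases in $k$ on $[0,m]$, and its value at $k=m$ is $1/(3m-z_t)>0$. So the optimal plan is the same as before, (8) holds again, and $s(t')=1/(3m-z_t)$.

Apply (5) to the $k$-th tail period. Only the probes contribute, and the reciprocal of the maximal allowable increase of its demand is

$$\max_t\,(3m+z_t-2k)(3m-z_t)=(3m-k)^2-\min_t(z_t-k)^2.$$

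This equals $(3m-k)^2$ exactly when some $z_t$ equals $k$.

*Instance III.* Let $c_1=1$, and give the probes $c_t=-2z_t$ and $f_t=z_t^2+2m^2z_t$. Between the probes and the tail insert one further period $a$, with

$$d_a=m^2,\qquad f_a=(2m+1)m^2,\qquad c_a=-(6m+1).$$

In the costs below we omit the cost $1$ of the first demand. Put $\varepsilon=\min_{t,k}(z_t-k)^2\le1/4$.

A plan that serves $a$ from probe $t$, in a block ending at $v_k$, costs at best $(z_t-k)^2-m^2$. A plan that serves $a$ from period $1$ has nonnegative cost. So the best plan without production in $a$ costs $\varepsilon-m^2$.

Suppose that $c_a$ is raised by $\delta\in[0,4m+2]$. It is then still no larger than any marginal cost in the tail. A best plan through $a'$ therefore serves all remaining demand from $a$, at cost

$$-4m^3-6m^2-m+\delta(m^2+m).$$

For $\delta=0$ this is the optimal plan. The maximal allowable increases of $f_a$ and $p_a$ are, respectively,

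$$(4m+1)(m^2+m)+\varepsilon\qquad\text{and}\qquad 4m+1+\frac{\varepsilon}{m^2+m}.$$

Either value reveals whether $\varepsilon=0$, that is, whether some $z_t$ is an integer.

It remains to show that the DP data give no help.

**Lemma 5.1.** *For each of the three instances, the DP data can be computed with $O(m)$ operations.*

**Proof.** The nodes $t$ and $t'$ of a probe are reached through period $1$, at cost $c_1$. The tree towards $n+1$ can follow the tail from each $v_k$. From an unprimed probe node it can take the arc of length zero to the first production node after the probes.

In Instances I and II, shortest paths to the nodes $v_k$ follow the optimal plan, because $r(t,v_k)>0$ for the probes. A shortest path from the production node of a probe goes to $v_0$ in Instance I, and to $v_m$ in Instance II.

In these two instances the lines of the probes do not contribute to $E$. On $[0,1]$ they lie above $L_1$, since $c_t\le c_1$ and $f_t>0$. On $[1,D]$ they lie above the tail lines' envelope, since they do so at its breakpoints and endpoints $x_{v_k}$. So $E$ consists of the lines of the optimal plan.

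In Instance III we have $L_a(x_{v_0})=1-4m^3$, and $c_a$ is the least marginal cost. Shortest paths to all $v_k$ therefore come directly from $a'$, and no tail period is regular. For a probe $t$ we have $f_t+G(a)<-m^2$, so a shortest path from $t'$ goes to node $a$.

Finally, a probe has the line $L_t(x)=1+z_t^2+2z_t(x_{v_0}-x)$. It lies above $L_a$ for $x\ge x_{v_0}$, and its value increases with $z_t$ for $x\le x_{v_0}$. Hence $E$ is the envelope of $L_1$, $L_a$ and the line of a probe with the least $z_t$. □

Each instance has at most $2m+2$ periods and can be built with $O(m)$ operations. From each of the five families, $O(m)$ further operations decide whether some $z_t$ is an integer. This proves our last result.

**Theorem 5.2.** *For ELS with at most $n$ periods, each of the following tasks requires $\Omega(n\log n)$ operations in the algebraic computation tree model, even if the DP data are given:*

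(a) *computing the maximal allowable increases of all $f_i$, of all $p_i$, or of all $d_i$;*

(b) *computing the maximal allowable decreases of all $p_i$, or of all $h_i$.*

*Part (b) remains true when $c_1\ge\dots\ge c_n$.*

## 6. Concluding remarks

Table 1 lists the time needed for each family once the DP data are available. The linear bounds are tight because $n$ numbers must be reported. The other lower bounds refer to algebraic computation trees.

**Table 1.** Complexity of computing all ranges in a family.

| Parameter | Change | ELS, bound in [10] | ELS, exact order | ELSB |
|---|---|---|---|---|
| $f_i$ | increase | $O(n\log n)$ | $\Theta(n\log n)$ | $O(n\log n)$ |
| $f_i$ | decrease | $O(n)$ | $\Theta(n)$ | $O(n)$ |
| $p_i$ | increase | $O(n\log n)$ | $\Theta(n\log n)$ | $O(n\log n)$ |
| $p_i$ | decrease | $O(n\log n)$ | $\Theta(n\log n)$ | $O(n\log n)$ |
| $h_i$ | increase | $O(n)$ | $\Theta(n)$ | $O(n\log n)$ |
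| $h_i$ | decrease | $O(n^2)$ | $\Theta(n\log n)$ | $O(n\log n)$ |
| $d_i$ | increase | $O(n\log n)$ | $\Theta(n\log n)$ | $O(n\log n)$ |
| $d_i$ | decrease | $O(n^2)$ | $\Theta(n)$ | $O(n\log n)$ |
| $g_i$ | both | – | – | $O(n\log n)$ |

The linear bound for demand decreases uses the forward envelope $E$, which is not among the data assumed in [10]. If $E$ has to be built first, our bound for this family is $O(n\log n)$. Also, the quadratic algorithms of [10] produce complete parametric value functions, whereas we report only the ranges.

For holding costs, a logarithmic gap between increases and decreases is unavoidable. It persists when the $c_i$ are nonincreasing, although the problem itself is then solvable in linear time [12]. For demands the gap points the other way. We have not determined the exact order of every family for ELSB, and we have not treated start-up costs, the other extension proposed in [10].
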